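\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\title{Tight Bounds for Breaking Even in Maximum-Profit Routing in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Maximum-Profit Routing Problem (MPRP), vehicles collect supplies from $n$ sites
in the plane within time windows and pay for the distance they travel. We ask how long
it takes to find any profitable solution, given that some solution earns more than
$\alpha$ times its cost. Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ and input
length polynomial in $n$. For every sufficiently large constant $\alpha$ the answer is
$\exp(n^{\Theta(1/\alpha^2)})$. Quasi-polynomial time suffices for some $\alpha$ of
order $\sqrt{\log n/\log\log n}$, and for no smaller order. These bounds also hold with
multiple vehicles per site, for fixed supplies (MPRP-M) and for linearly growing
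supplies (MPRP-MVS). The algorithms work in every symmetric metric, given exact
arithmetic on distances. Under the same complexity assumption, orienteering with time
windows has no polynomial-time $o(\sqrt{\log n/\log\log n})$-approximation in the
Euclidean plane. This matches the ratio known for arbitrary graphs.
\end{abstract}

\section{Introduction}

Let $S_1,\dots,S_n$ be sites in the plane, not necessarily at distinct points. Site
$S_i$ holds $q_i>0$ units of a product of unit price. It is open during $[s_i,e_i]$,
where $0\le s_i<e_i\le T$ are integers. Each of $m$ vehicles starts at a common depot at
time $0$, moves at unit speed, and may wait for free. Its \emph{route} stops at distinct
sites while they are open, loads at most $Q$ units in total, and returns to the depot,
with no deadline for the return. The \emph{revenue} $R$ of a solution is the quantity
loaded, its \emph{cost} $C$ is the distance travelled, and its \emph{profit} is $R-C$.

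We treat three versions. In MPRP \cite{AD}, at most one vehicle loads at $S_i$, and it
takes at most $q_i$. In MPRP-M \cite{A21}, several vehicles may share the $q_i$ units.
In MPRP-MVS \cite{A21}, the vehicles together may load at most
$q_i(t)=q_i(t-s_i)/(e_i-s_i)$ at $S_i$ up to each time $t\in[s_i,e_i]$. With fixed
supplies, one vehicle, no capacity and the objective $R$, we get \emph{orienteering with
time windows} (OTW).

Armaselu \cite{A21} stated ratios of order $\log T$ for MPRP-M and MPRP-MVS and asked
for lower bounds. Since the profit is a difference, a ratio alone is not the right
measure: even making the profit positive is hard. We say that an algorithm
\emph{breaks even at markup $\alpha$} if it finds a positive profit whenever some
solution has $R>\alpha C$. It has \emph{guarantee $\alpha$} if its profit is at least
\[
R(O)/\alpha-C(O)\qquad\text{for every feasible solution }O.
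\]
Guarantee $\alpha$ implies breaking even at markup $\alpha$. It also gives an ordinary
$2\alpha$-approximation of the profit whenever an optimal solution has $R\ge2\alpha C$.
We prove lower bounds for the weaker notion and matching upper bounds for the stronger.

Throughout, $L$ is the input length, with $m$ written in unary. We put
$\varphi(x)=\sqrt{\log_2x/\log_2\log_2x}$ for $x\ge16$, and $\varphi(x)=\varphi(16)$ for
smaller $x$. As usual, $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{L^\gamma})$.
All algorithms are deterministic and return feasible solutions.

\subsection{Related work}

Bansal et al.\ \cite{BBCM} gave an $O(\log^2n)$-approximation for OTW, building on the
minimum-excess algorithm of Blum et al.\ \cite{Blum}. Chekuri, Korula and P\'al
\cite{CKP} obtained a ratio logarithmic in the longest window when the endpoints are
integers. The recursive greedy algorithm of Chekuri and P\'al \cite{CP} loses a factor
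proportional to its recursion depth, which is $O(\log n)$ in quasi-polynomial time.
Belgi and Nutov \cite{BN} reached $O(\log n)$ in polynomial time, even for submodular
rewards.

The closest work is that of Zhao and Xiao \cite{ZX}. They give a polynomial-time
$O(\varphi(n))$-approximation for OTW on graphs with rational lengths, and show that this
order is optimal on ultrametrics if $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. Their
objective does not charge for travel. A time budget cannot replace that charge, because
waiting uses time and costs nothing. Their lower bound does not pass to the plane by
embedding, because $k$ equidistant points need distortion $\Omega(\sqrt k)$ there.
Earlier, Garg, Khanna and Kumar \cite{GKK} proved superconstant hardness on trees with
several windows per site.

For simpler problems the plane does help. Planar orienteering has an approximation
scheme \cite{CH}, and Ren and Salavatipour \cite{RS} gave a quasi-polynomial scheme for
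deadlines without release times in doubling metrics.

Feigenbaum, Papadimitriou and Shenker \cite{FPS} showed that prize minus cost cannot be
approximated for trees in general graphs. That difficulty disappears at a large enough
constant markup, whereas ours does not. Tight trade-offs between time and ratio are
known for some other problems, such as directed Steiner tree \cite{HY}.

\subsection{Our contributions}

We prove the following for each of MPRP, MPRP-M and MPRP-MVS.
\begin{enumerate}
\item Every sufficiently large constant guarantee $\alpha$ is achievable in time
$L^{O(n^{c'/\alpha^2})}$, for an absolute constant $c'$. Guarantee
$O(\varphi(\min\{n,T\}))$ is achievable in quasi-polynomial time.
\item If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, both bounds are optimal in the plane.
For some $c>0$, time $L^{O(n^{c/\alpha^2})}$ does not suffice to break even at any
constant markup $\alpha\ge1$. Quasi-polynomial time does not suffice at markup
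$o(\varphi(n))$ or $o(\varphi(T))$.
\end{enumerate}
The lower bounds also hold for the approximation ratio of planar OTW, where they match
the upper bound of \cite{ZX}. Moreover, unless $\mathrm P=\mathrm{NP}$, no
polynomial-time algorithm approximates the profit within any finite ratio. Under that
assumption, the ratios stated in \cite{A21} cannot hold on all instances of the model
above.

The algorithms work in any symmetric metric. For irrational Euclidean distances they
assume exact arithmetic at unit cost. The lower bounds are in the Turing model. They use
integer coordinates and hold for every metric between $\ell_\infty$ and $\ell_1$. Thus,
for Euclidean distances rounded up to integers, both sides hold in the Turing model.

Our lower bound is a recursive construction in the style of Halperin and Krauthgamer
\cite{HK}. As in \cite{ZX}, nested time intervals are mapped to nested clusters, and
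violated constraints force repeated visits. To fit it in the plane, we put dense grids
in a row and repeat each choice so often that long moves become negligible. Our
algorithm is the recursive greedy of \cite{CP} with two changes. Any call may switch to
plain orienteering on the sites that are open throughout its interval, a subproblem also
used in \cite{BBCM,ZX}. In addition, the weights of such sites are discounted in
recursive calls. Together these reduce the loss at depth $H$ from $O(H)$ to
$O(\sqrt H)$.

Section~\ref{s:m} treats MPRP-M, along with MPRP and OTW. Section~\ref{s:mvs} extends
both bounds to MPRP-MVS, and Section~\ref{s:end} lists open questions.

\section{MPRP-M}\label{s:m}

In both halves of this section, $h$ is a positive integer and $H=h^2$.

\subsection{The lower bound}\label{s:lower}

We reduce from three-dimensional matching. An instance consists of a set $U$ of $3k$
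elements and triples $E_0,\dots,E_{N-1}\subseteq U$, where we may assume
$N\ge\max\{k,2\}$. Petrank \cite{Pet} proved that, for some rational constant
$0<\delta\le1/2$, it is NP-hard to distinguish two cases. In a \emph{yes-instance}, $k$
of the triples partition $U$. In a \emph{no-instance}, every family of disjoint triples
misses at least $2\delta|U|$ elements.

\begin{lemma}\label{l:error}
In a no-instance, let a multiset of triples cover each $z\in U$ exactly $g(z)$ times.
Then the average of $|g(z)-1|$ over $U$ is at least $\delta$.
\end{lemma}
\begin{proof}
While some element is covered more than once, delete a triple containing it. Each
deletion lowers $\sum_z\max\{g(z)-1,0\}$ by at least one and uncovers at most two
elements. The remaining triples are disjoint and miss at most $2\sum_z|g(z)-1|$
elements, for the original $g$. \qed
\end{proof}

Let $h\ge2$ and $\nu=(kN)^H$. The small-bias spaces of \cite{NN,AGHP} give a multiset
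$Y\subseteq\{0,1\}^\nu$ of size $(h\log\nu)^{O(1)}$, computable in time
$(h\nu)^{O(1)}$, such that
\begin{equation}\label{e:bias}
\Bigl|\frac1{|Y|}\sum_{y\in Y}(-1)^{\sum_{j\in J}y_j}\Bigr|\le\frac1H
\qquad\text{whenever }1\le|J|\le4H.
\end{equation}
We add the complement of each vector. This preserves (\ref{e:bias}) and makes each
coordinate equal to $1$ on exactly half of $Y$. Put
\[
u=3k|Y|,\qquad B=16H^2Nu,\qquad K=NBu.
\]
Define widths $W_j$, slot lengths $p_j$ and durations $P_j$ by $W_0=B$, $P_0=B^2$ and
\[
p_j=P_{j-1}+3uW_{j-1},\qquad W_j=KW_{j-1}+Nup_j,\qquad P_j=Kp_j+2(k+1)NW_j.
\]

\paragraph{The points.}
A \emph{cluster} of height $0$ is a $B\times B$ unit grid. For $j\ge1$, a \emph{bay} is
a row of $u$ clusters of height $j-1$, indexed by $U\times Y$. A \emph{station} is a row
of $B$ bays. A cluster of height $j$ is a row of $N$ stations, indexed by $\mathbb Z_N$,
each followed by $up_j$ empty columns. It has $K$ subclusters, occupies $W_j$ columns
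and $B$ rows, and contains $Z_j=B^2K^j$ points. We use one cluster of height $H$ and
write $Z=Z_H$. The depot is $Z$ units to the left of its lower left corner.

\paragraph{The windows.}
An \emph{activation} of height $j$ is a cluster of height $j$ together with a closed
time interval of length $P_j$. The activations form a tree, built level by level. Its
root is the whole cluster with the interval $[Z,Z+P_H]$. On each level, we give the
activations of any one cluster distinct numbers in $\{1,\dots,\nu\}$. For $y\in Y$, let
$y_A$ be the coordinate whose index is the number of the activation $A$.

The interval of an activation $A$ of height $j\ge1$ is divided into $(k+1)N$
\emph{passes}. A pass is a pause of length $2W_j$ followed by $B$ \emph{blocks}, and a
block is a sequence of \emph{slots} of length $p_j$. To \emph{activate} a subcluster in
a slot is to create a child of $A$ on that subcluster, whose interval is the last
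$P_{j-1}$ time units of the slot. The $b$-th block of a pass concerns the $b$-th bay of
each station. There are two kinds of passes.
\begin{itemize}
\item For each $r\in\mathbb Z_N$ there is one \emph{forced} pass. At station $r$ only,
each of its blocks activates the subclusters $U\times\{y:y_A=0\}$ of its bay, one per
slot. Such a block has $u/2$ slots.
\item For each $(i,\tau)\in\{1,\dots,k\}\times\mathbb Z_N$ there is one \emph{free} pass.
At every station $r$ simultaneously, each of its blocks activates the subclusters
$E_{r+\tau}\times\{y:y_A=1\}$ of its bay, one per slot. Such a block has $u/(2k)$ slots.
\end{itemize}
So $A$ has $NBu/2+kNBu/(2k)=K$ slots. It activates each subcluster at most $kN$ times,
so $\nu$ numbers always suffice.

For every activation $A$ and every point $x$ of its cluster, we place a site $(A,x)$ at
$x$, whose window is the interval of $A$. All sites have the same supply $q$, fixed
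below. We set $Q=nq$ and $T=Z+P_H$.

\begin{lemma}\label{l:size}
We have $P_j<2Z_j$ for $0\le j\le H$, and $T<3Z\le n$. The instance can be built in time
$(Nh)^{O(h^2)}$. Every route with at least one stop has length between $2Z$ and $6Z$.
\end{lemma}
\begin{proof}
Since $P_j\ge Kp_j\ge KP_{j-1}$, we have $W_j/P_j\le W_{j-1}/P_{j-1}+1/B$. Hence
$W_j/P_j\le2H/B$ for all $j\le H$. By the choice of $B$,
\[
3uW_{j-1}\le\frac{P_{j-1}}{4H}\qquad\text{and}\qquad2(k+1)NW_j\le\frac{P_j}{4H}.
\]
Therefore $P_j\le(1+\frac2{3H})KP_{j-1}$, which gives $P_j\le e^{2/3}Z_j<2Z_j$. There
are between $K^d$ and $(NK)^d$ activations at depth $d$, so
$(H+1)Z\le n\le(H+1)N^HZ$. Also $K=(Nh)^{O(1)}$. Finally, every site is at distance at
least $Z$ from the depot, and a route travels at most $T$ before its last stop and at
most $T$ after it. \qed
\end{proof}

\begin{lemma}\label{l:yes}
In a yes-instance, some route stops at $(H+1)Z$ sites.
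\end{lemma}
\begin{proof}
Let $E_{j_1},\dots,E_{j_k}$ partition $U$. We define how to \emph{execute} an activation
within its interval, starting from the lower left corner of its cluster. At height $0$,
sweep the grid in time $B^2-1$. At height $j\ge1$, use station $r$ in the forced pass
$r$ and station $j_i-\tau$ in the free pass $(i,\tau)$. In each slot, execute the child
at that station. The pause suffices to reach the station. The first $3uW_{j-1}$ time
units of a slot suffice to reach the next subcluster, which lies in the same bay or the
next one.

In the free passes, each station is used exactly once with each of
$E_{j_1},\dots,E_{j_k}$. With the forced passes, exactly one child is therefore executed
on each subcluster. So executing the root sweeps each of the $Z$ points inside a chain
of $H+1$ activations, and we stop at the corresponding $H+1$ sites. \qed
\end{proof}

Now fix a no-instance and any route. We show that following the short windows forces the
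route to revisit points, so that it gains little from the long windows.

A stop at point $x$ and time $t$ defines the \emph{event} $(x,\lfloor t\rfloor)$.
Distinct points are at least one unit apart, so each integer time has at most one event.
There are thus at most $P_H+1\le2Z$ events. An event \emph{lies in} an activation if its
point is in the cluster and its time is in the interval. Intervals have integer
endpoints, so the event of a stop at the site $(A,x)$ lies in $A$. Two siblings have
disjoint clusters or disjoint intervals, so the activations containing an event form a
path starting at the root.

We \emph{select} some activations, beginning with the root. For each block of a selected
activation $A$ of height $j\ge1$, choose one station of its cluster. For a forced block,
choose the station of its pass. For a free block, choose the station that has an event
during the block, or any station if none does. Two stations cannot both qualify: the two
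stops would be less than $up_j+1$ apart in time and at least $up_j+1$ apart in space.
Select all children that the block creates at the chosen station.

Each selected activation of positive height has exactly $K$ selected children. By
induction on depth, every activation containing an event is selected.

\begin{lemma}\label{l:cover}
Let $A_0$ be selected and of height at least $h$. Among the clusters $h$ levels below the
cluster of $A_0$, the fraction that carry a selected descendant of $A_0$ is at most
$40/(\delta^2h)$.
\end{lemma}
\begin{proof}
Let $\mu(X)$ count the selected descendants of $A_0$ on the cluster $X$, including $A_0$
itself. Put $a=\delta^2/10$ and $\lambda_j=1/(1+aj)$, so that
$\lambda_j-a\lambda_j^2\le\lambda_{j+1}$. We claim that, for $0\le j<h$ and every
cluster $X$ of positive height,
\begin{equation}\label{e:step}
\frac1K\sum_{X'}e^{-\lambda_j\mu(X')}\ \ge\ e^{-\lambda_{j+1}\mu(X)}-\frac1H,
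\end{equation}
where $X'$ ranges over the subclusters of $X$. If $\mu(X)>4H$, the right side is
negative, because $\lambda_{j+1}\ge1/(2h)$ and $e^{-2h}<1/H$. So assume
$\mu(X)\le4H$, and write $\lambda=\lambda_j$. Below, $A$ ranges over the activations
counted by $\mu(X)$.

For each of the $NB$ bays $\beta$ of $X$ and each $z\in U$, let $g_A(\beta,z)$ count the
free blocks of $A$ whose selected children lie in $\beta$ and whose triple there contains
$z$. Each of the $kNB$ free blocks contributes to three of the $3kNB$ pairs $(\beta,z)$.
So $g_A$ has average $1$. Lemma~\ref{l:error}, applied to each bay, shows that $|g_A-1|$
has average at least $\delta$. The subcluster $X'$ with index $(z,y)$ in bay $\beta$
satisfies
\[
\mu(X')=\sum_A\bigl(1-y_A+y_A\,g_A(\beta,z)\bigr).
\]
Fix $(\beta,z)$. Then $e^{-\lambda\mu(X')}=\prod_A\bigl(f_A+f'_A(-1)^{y_A}\bigr)$, where
\[
f_A=\frac{e^{-\lambda}+e^{-\lambda g_A}}2
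=e^{-\lambda(1+g_A)/2}\cosh\frac{\lambda(g_A-1)}2,
\qquad f'_A=\frac{e^{-\lambda}-e^{-\lambda g_A}}2.
\]
Since $f_A+|f'_A|\le1$, the absolute values of the coefficients in the expanded product
sum to at most $1$. The coordinates $y_A$ are distinct and there are at most $4H$ of
them. By (\ref{e:bias}), the average over $y\in Y$ is at least $\prod_Af_A-1/H$.

Next we average over $(\beta,z)$. Apply Jensen's inequality to the exponential, and then
to the even convex function $\ln\cosh$. The average of $\prod_Af_A$ is at least
\[
\exp\bigl(-\mu(X)\,(\lambda-\ln\cosh(\lambda\delta/2))\bigr)
\ \ge\ \exp\bigl(-\mu(X)\,(\lambda-a\lambda^2)\bigr),
\]
where we used $\ln\cosh x\ge2x^2/5$ for $|x|\le1/2$. This proves (\ref{e:step}).

Apply (\ref{e:step}) on $h$ successive levels, from the bottom up, with
$j=0,\dots,h-1$. The average of $e^{-\mu}$ over the clusters $h$ levels below $A_0$ is at
least $e^{-\lambda_h}-1/h\ge1-2/(ah)$. If a fraction $\pi$ of them have $\mu\ge1$, this
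average is at most $1-\pi/2$. Hence $\pi\le4/(ah)$. \qed
\end{proof}

\begin{lemma}\label{l:no}
In a no-instance, every route stops at no more than $c_1hZ$ sites, where
$c_1=2+40/\delta^2$.
\end{lemma}
\begin{proof}
Take a stop at $(A,x)$ and the path of activations containing its event. The stops for
which $A$ is among the last $h$ activations of this path number at most $h$ per event,
so at most $2hZ$ in total. For any other stop, $A$ is selected, and $x$ lies in the
cluster of a selected descendant $h$ levels below $A$. At each depth $d\le H-h$ there
are $K^d$ selected activations, with $Z/K^d$ points each. By Lemma~\ref{l:cover}, there
are at most $HZ\cdot40/(\delta^2h)$ such stops. \qed
\end{proof}

Set $q=2/(c_1h)$. By Lemma~\ref{l:size}, a route with positive profit needs more than
$c_1hZ$ stops. In a yes-instance, the route of Lemma~\ref{l:yes} has $R/C>h/(3c_1)$. An
algorithm that breaks even at markup $h/(3c_1)$ therefore distinguishes the two cases,
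whatever the fleet size: we check whether one of its routes has more than $c_1hZ$ stops.
The same test works for an OTW algorithm with ratio $h/(3c_1)$.

It remains to choose $h$. For a constant $\alpha\ge1$, take $h=\lceil3c_1\alpha\rceil$.
The reduction is then polynomial, and $n\le L\le N^{c_2\alpha^2}$ for large $N$, with
$c_2$ an absolute constant. If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is a
$\gamma>0$ such that the two cases cannot be distinguished in time $O(2^{N^\gamma})$.
For $c=\gamma/(2c_2)$ we have $L^{O(n^{c/\alpha^2})}=2^{O(N^{\gamma/2}\log N)}$, so this
running time is excluded.

For a running time $2^{O((\log L)^p)}$ with $p\ge1$, take
$h=\lceil N^{\gamma/(4p)}\rceil$. Then $\log L=O(h^2\log h)$, and the total time is
$2^{O(N^{\gamma/2}\log^pN)}$. Both $n$ and $T$ tend to infinity, and
$\varphi(T)\le\varphi(n)=O(h)$. So a markup or ratio that is $o(\varphi(n))$ or
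$o(\varphi(T))$ is eventually below $h/(3c_1)$. This establishes the lower bounds.

\begin{theorem}\label{t:lower}
The following hold for MPRP and MPRP-M in the plane, for every fixed $m\ge1$, even with
equal supplies and a capacity that never binds.
\begin{enumerate}
\item If $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm breaks even at a
constant markup.
\item If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is a $c>0$ such that, for every
constant $\alpha\ge1$, no algorithm with running time $L^{O(n^{c/\alpha^2})}$ breaks even
at markup $\alpha$.
\item If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, no quasi-polynomial-time algorithm
breaks even at markup $o(\varphi(n))$ or $o(\varphi(T))$.
\end{enumerate}
With approximation ratio in place of markup, the three statements hold for OTW in the
plane with unit supplies. In all cases $L=n^{O(1)}$ suffices.
\end{theorem}

\subsection{The algorithm}\label{s:upper}

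We now allow any symmetric metric and any closed windows with rational endpoints,
including single instants. Let $\kappa$ be the number of distinct endpoints, and assume
$h\le L$. We first find single routes for given site weights $w_i\ge0$, ignoring the
capacity. The weight $w(P)$ of a path or route $P$ is the total weight of its sites.

The \emph{excess} of a path is its length minus the distance between its ends. Given two
vertices and an integer $k$, the algorithm of Blum et al.\ \cite{Blum} finds, in
polynomial time, a path between them through at least $k$ vertices whose excess is at
most three times the minimum. The next lemma is the argument of Bansal et al.\
\cite{BBCM}, stated without a length budget.

\begin{lemma}\label{l:paths}
Ignore the windows. Given $x$, $y$ and $w$, one can list $x$--$y$ paths in polynomial
time so that, for every $x$--$y$ path $P$, some listed path is no longer than $P$ and has
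weight at least $w(P)/6$.
\end{lemma}
\begin{proof}
List the direct edge, which handles $w(P)=0$. Otherwise guess the largest weight $w^*$ on
$P$. Replace each site of weight $w_i\le w^*$ by $\lfloor2nw_i/w^*\rfloor$ coincident
copies, and ignore heavier sites. Then $P$ visits $k\ge nw(P)/w^*$ copies. Split this
sequence of copies into three consecutive segments, sharing ends, with at least $k/3$
copies each. Suppose the segment of least excess $\xi$ runs from $x'$ to $y'$. We can
find an $x'$--$y'$ path through at least $k/3$ copies with excess at most $3\xi$. Its
weight is at least $w(P)/6$. Join it directly to $x$ and $y$. Shortcutting the other two
segments saves at least $2\xi$, so the result is no longer than $P$. List the results for
all $w^*,x',y',k$. \qed
\end{proof}

\paragraph{A tree of time intervals.}
The \emph{atoms} are the window endpoints and the open intervals between consecutive
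endpoints. Make them, in order, the leaves of a tree in which all leaves have depth $H$
and each node has at most $b=\lceil(2\kappa)^{1/H}\rceil$ children. We identify nodes and
windows with their sets of atoms. A window is \emph{aligned} if, at every node, it
contains each child that it meets, except possibly the last one that it meets.

Every window splits into a right part that is aligned and a left part that is aligned
after reversing time. A single atom is its own right part. Otherwise, take the lowest
node containing the window, and let the left part be the intersection with the first
child that the window meets. This part is a suffix of that child. The right part consists
of whole children followed by a prefix of one child.

For now, assume that all windows are aligned. A site is \emph{outer} at a node $v$ if its
window contains $v$. It is then open throughout the closure $[l_v,r_v]$ of $v$.

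\paragraph{The recursion.}
A \emph{piece} is a timed walk that \emph{claims} some sites, each at a moment when the
walk is at that site and the site is open. Only sites of positive weight are claimed. The
\emph{value} of a piece is the weight it claims. The procedure
$\mathrm{List}(v,x,t,w)$ returns pieces that start at the point $x$ at time $t$.
\begin{enumerate}
\item \emph{Direct pieces.} Include the empty piece. For all sites $x',y$, apply
Lemma~\ref{l:paths} to $x',y$ and the sites that are outer at $v$. For each listed path,
go from $x$ to $x'$, wait until $l_v$ if necessary, and follow the path, claiming its
outer sites. Include this piece if it ends by time $r_v$.
\item \emph{Composite pieces.} If $v$ is not a leaf, start from the empty piece and
process the children $v'$ in order. Extend each partial piece, ending at $x'$ at time
$t'$, by each piece of $\mathrm{List}(v',x',t',w')$. Here $\sigma=1/(2h)$ and
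\[
w'_i=\begin{cases}
0&\text{if the partial piece claims $S_i$, or its window misses $v'$,}\\
(1-\sigma)w_i&\text{otherwise, if $S_i$ is outer at $v'$,}\\
w_i&\text{otherwise.}
\end{cases}
\]
Include the pieces obtained after the last child.
\item \emph{Pruning.} Let $\eta=\sigma^2=1/(4H)$. Group the pieces by their end point,
their length and their $w$-value. For this purpose, round positive lengths and values
down to powers of $1+\eta$. Return a piece that ends earliest in each group.
\end{enumerate}
For weights of bit length $L^{O(1)}$, there are $L^{O(1)}$ groups. A call therefore makes
$L^{O(b)}$ recursive calls, and the total time is $L^{O(bH)}$.

Fix a reference route. Let $O_v$ be the set of sites at which it stops during $v$. Let
$(x_v,t_v)$ be the place and time of its last stop before $v$, and $(y_v,t'_v)$ those of
its last stop before or during $v$. If there is no such stop, use the depot and time $0$.
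Let $\ell_v$ be the length of the route between these two stops. Define $G_v(w)$ as the
weight of $O_v$, with the sites that are outer at $v$ counted twice.

\begin{lemma}\label{l:rec}
Let $v$ have height $j$, let $t\le t_v$, and let $w\ge0$ be arbitrary. Then
$\mathrm{List}(v,x_v,t,w)$ contains a piece that ends at $y_v$ by time $t'_v$, has length
at most $(1+\eta)^{j+1}\ell_v$, and has value at least $\theta_jG_v(w)$, where
$\theta_j=\frac\sigma{12}(1-\eta)^{2j+1}$.
\end{lemma}
\begin{proof}
Pruning replaces a piece by one that ends at the same point and no later. It multiplies
the length by at most $1+\eta$ and the value by at least $1-\eta$. So we examine the
pieces before pruning. If $O_v$ is empty, the empty piece suffices. Otherwise write
$G=G_v(w)$, and let $F$ be the weight of the sites of $O_v$ that are outer at $v$.

Apply Lemma~\ref{l:paths} to the reference route between its first and last stops in $v$.
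This gives a direct piece of length at most $\ell_v$ and value at least $F/6$. It leaves
the first of these stops no later than the time of that stop, so it ends by
$t'_v\le r_v$. At a leaf we have $G=2F$, which settles $j=0$.

Let $j\ge1$ and $\theta=\theta_{j-1}\le\sigma/12$. Build a composite piece by taking, in
each child, the piece given by induction. Each of these ends early enough for the
induction to apply to the next child. The total length is at most $(1+\eta)^j\ell_v$. Let
$D$ be the set of claimed sites. Let $D^\circ\subseteq D$ contain those that are outer at
the child in which they are claimed. The values of the children's pieces, each measured
in its own weights $w'$, sum to $w(D)-\sigma w(D^\circ)$. Hence
\[
w(D)-\sigma w(D^\circ)\ \ge\ \theta\sum_{v'}G_{v'}(w').
\]
Consider $S_i\in O_{v'}$. If it was claimed in an earlier child, its window meets both
that child and $v'$. By alignment it is outer at the earlier child, so $S_i\in D^\circ$.
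If it was not, it contributes $2(1-\sigma)w_i$ to $G_{v'}(w')$ when it is outer at $v$,
and at least $w_i$ in any case. The sum on the right is therefore at least
$G-2\sigma F-2w(D^\circ)$. Since $\sigma\ge2\theta$,
\[
w(D)\ \ge\ \theta(G-2\sigma F).
\]
If $F\ge6\theta G$, the direct piece has value at least $\theta G$. Otherwise the
composite piece has value at least $\theta G(1-12\sigma\theta)\ge\theta G(1-\eta)$.
Pruning costs one more factor $1-\eta$. \qed
\end{proof}

\begin{lemma}\label{l:route}
For arbitrary windows, one can list feasible routes in time $L^{O(bH)}$ so that, for
every route $P$, some listed route is at most twice as long as $P$ and has weight at
least $w(P)/\rho$, where $\rho=192h$.
\end{lemma}
\begin{proof}
Let $T'$ be an integer that is at least $T$ plus the largest distance from the depot. We
may assume that all routes end by $T'$. The map $t\mapsto T'-t$ then turns them into the
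routes of a mirrored instance.

Call $\mathrm{List}$ at the root, from the depot at time $0$, with the right parts of the
windows. Do the same on the mirrored instance with the left parts. The closure of a part
lies in the original window, so all claims are valid. Append the return to the depot,
discard the results that end after $T'$, and undo the mirroring. Shortcut each walk to
its claimed sites.

The stops of $P$ made during right parts, or those made during left parts, carry at least
half of $w(P)$. Take them as the reference route in Lemma~\ref{l:rec}. The claim follows
from $(1+\eta)^{H+1}<2$ and $\theta_H\ge\sigma/48=1/(96h)$. \qed
\end{proof}

\paragraph{The fleet.}
We route the vehicles one at a time and count costs twice, as in the cost-scaled greedy
rule of \cite{NET}. In each round, let $w$ be the remaining supplies. Among the routes of
Lemma~\ref{l:route} and the empty route, choose $P$ to maximize
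$\min\{Q,w(P)\}-2\,\mathrm{length}(P)$. Load everything along $P$ until the vehicle is
full. For MPRP, first cap all supplies at $Q$, and discard whatever remains at a site once
a vehicle has loaded there. Only a full vehicle causes such waste, and at only one site.
So if the output has revenue $R$ and cost $C$, at most $2R$ units of supply are removed
in either version.

Let $O$ be any feasible solution, with routes $O_1,\dots,O_m$. Reduce its loads until they
fit into the supplies that remain at the end. The reduced route revenues $R'_k\le Q$ sum
to at least $R(O)-2R$. In round $k$ we have $w(O_k)\ge R'_k$, so the maximum in that round
is at least $R'_k/\rho-4C(O_k)$. Summing over the rounds and using $\rho\ge2$,
\[
2(R-C)=R+(R-2C)\ \ge\ R+\frac{R(O)-2R}\rho-4C(O)\ \ge\ \frac{R(O)}\rho-4C(O).
\]
The empty route is always available, so $R-C\ge0$. Thus
$R-C\ge(R-C)/2\ge R(O)/(4\rho)-C(O)$, and we arrive at the upper bound.

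\begin{theorem}\label{t:upper}
For every integer $1\le h\le L$, MPRP and MPRP-M in a symmetric metric admit guarantee
$768h$ in time $L^{O(h^2\kappa^{1/h^2})}$, given exact arithmetic on distances. Here
$\kappa$ is the number of distinct window endpoints.
\end{theorem}

\section{MPRP-MVS}\label{s:mvs}

For the lower bound, take the instance of Section~\ref{s:lower} and let each supply grow
linearly from $0$ to $q$. A profitable route still needs more than $c_1hZ$ stops. In a
yes-instance, the route of Lemma~\ref{l:yes} serves the $Z_j$ sites of an executed
activation of height $j$ at times at least one unit apart. Their common window has length
below $2Z_j$, so they yield at least
\[
q\cdot\frac{0+1+\dots+(Z_j-1)}{2Z_j}\ \ge\ \frac{qZ_j}5.
\]
The markup thus exceeds $h/(15c_1)$. Theorem~\ref{t:lower} follows for MPRP-MVS, with
$15c_1$ in place of $3c_1$ in its proof.

For the upper bound we reduce to MPRP-M, cutting each window at geometrically spaced
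times as in \cite{A20,A21}. The \emph{offsets} of $S_i$ are the numbers $2^j$, with
$j\in\mathbb Z$, that satisfy $(e_i-s_i)/(4n)<2^j\le e_i-s_i$. The smallest offset
$\tau_i$ is at most $(e_i-s_i)/(2n)$. Define $\hat q_i(t)=q_i(s_i+\tau)$, where $\tau$ is
the largest offset with $s_i+\tau\le t$, and $\hat q_i(t)=0$ if there is none. Then
$\hat q_i(t)\le q_i(t)$ throughout the window, and $\hat q_i(t)\ge q_i(t)/2$ for
$t\ge s_i+\tau_i$.

For each jump of $\hat q_i$, at time $t$, create a \emph{layer}. This is a site at the
position of $S_i$, with window $[t,e_i]$ and a fixed supply equal to the jump. The layers
form an instance of MPRP-M.

\begin{lemma}\label{l:layers}
Every solution on the layers gives a solution of MPRP-MVS with the same revenue and no
larger cost. Every solution $O$ of MPRP-MVS gives a solution on the layers with revenue at
least $R(O)/3$ and cost at most $C(O)$.
\end{lemma}
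\begin{proof}
By time $t$, the layers of $S_i$ have released only $\hat q_i(t)\le q_i(t)$ units. If a
vehicle stops at several of them, postpone all these loads to the last such stop and omit
the earlier stops. Postponing cannot violate availability. This proves the first claim.

Conversely, any loads at $S_i$ whose total up to each time $t$ is at most $\hat q_i(t)$
can be drawn from the layers, oldest first. Call a load of $O$ at $S_i$ \emph{early} if it
occurs before $s_i+\tau_i$. If the early loads total less than $R(O)/3$, drop them and
halve all other loads. The result respects every $\hat q_i$ and has revenue at least
$R(O)/3$.

Otherwise, use only the vehicles that have early loads. Send each directly to the site
$S_i$ of its largest early load. At time $e_i$ it takes a quantity equal to the sum of all
its early loads, and then returns. This respects its capacity and does not lengthen its
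route. The quantity is at most $n$ times its early load at $S_i$. All early loads at $S_i$
total at most $q_i/(2n)$, so the vehicles now take at most $q_i/2\le\hat q_i(e_i)$ there.
\qed
\end{proof}

There are $O(n\log n)$ layers. Each endpoint of a layer's window is an integer in $[0,T]$,
or such an integer plus a power of two in $(1/(4n),1)$. Hence
$\kappa=O(\min\{n,T\}\log n)$. Theorem~\ref{t:upper} and Lemma~\ref{l:layers} give
guarantee $2304h$ in time $L^{O(h^2\kappa^{1/h^2})}$.

For a constant $\alpha\ge2304$, take $h=\lfloor\alpha/2304\rfloor$. Then
$\kappa^{1/h^2}=O(n^{c'/\alpha^2})$ for an absolute constant $c'$. For
$h=\lceil\varphi(\min\{n,T\})\rceil$ we get $\kappa^{1/h^2}=O(\log^2n)$, so the time is
quasi-polynomial. The same choices apply to MPRP and MPRP-M. Combining the two directions
gives our main result.

\begin{theorem}
For each of MPRP, MPRP-M and MPRP-MVS the following hold.
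\begin{enumerate}
\item In any symmetric metric, given exact arithmetic on distances, every constant
guarantee $\alpha\ge2304$ is achievable in time $L^{O(n^{c'/\alpha^2})}$, where $c'$ is an
absolute constant. Guarantee $O(\varphi(\min\{n,T\}))$ is achievable in quasi-polynomial
time.
\item If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is a $c>0$ such that, in the
plane, breaking even at a constant markup $\alpha\ge1$ is impossible in time
$L^{O(n^{c/\alpha^2})}$. Under the same assumption, breaking even at markup
$o(\varphi(n))$ or $o(\varphi(T))$ is impossible in quasi-polynomial time.
\end{enumerate}
\end{theorem}

\section{Conclusions and Future Work}\label{s:end}

Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we have determined how the time needed
to break even depends on a large constant markup, up to a constant factor in the exponent
of $n$. We have also determined the order of the markup that quasi-polynomial time can
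handle. In terms of the horizon it is $\sqrt{\log T/\log\log T}$. Planar geometry, shared
sites and linearly growing supplies do not change these answers.

Our algorithm with guarantee $O(\varphi(n))$ is quasi-polynomial. We do not know whether
polynomial time suffices, as it does when travel is free \cite{ZX}. Our constants are also
far apart, and the time needed at small markups such as $\alpha=2$ remains open.

\end{document}
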